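# Strong Equivalence with Auxiliary Atoms in Metric Equilibrium Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two theories of Metric Equilibrium Logic are interchangeable in every context exactly when they are equivalent in the underlying monotonic logic. This criterion does not cover auxiliary atoms, which are hidden from both the context and the result. We show that no effective criterion covers them in general. On infinite traces, with contexts ranging over the visible atoms, strong equivalence with auxiliary atoms is undecidable and has no recursively enumerable proof system. This holds for finite and for arbitrary contexts, and already for interval-free normal programs that differ in one integrity constraint. The problem becomes decidable if traces are finite, or if contexts may use a single atom that neither theory mentions. In both cases, we characterize it by here-and-there models and prove it 4EXPSPACE-complete for intervals written in binary, and 3EXPSPACE-complete without intervals. All results concern strict timed traces over the natural numbers.

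## 1 Introduction

Simplifying a logic program, compiling it, or exchanging one of its modules all amount to replacing one set of formulas by another. In Answer Set Programming (ASP), such a step is safe when both sets have the same models whatever is added to them. This property is called *strong equivalence*. Although it quantifies over all contexts, it reduces to equivalence in the logic of Here-and-There (Lifschitz et al. 2001). Becker et al. (2024) carried this reduction over to Metric Equilibrium Logic (MEL), which extends ASP with temporal operators constrained by time intervals.

Many replacements, however, introduce new atoms. For instance, one may rewrite

$$\Box(\mathit{alarm}\to\Diamond_{[1..10)}\mathit{check}) \tag{1}$$

as

$$\Box(\mathit{alarm}\to\mathit{pending}),\qquad \Box(\mathit{pending}\to\Diamond_{[1..10)}\mathit{check}). \tag{2}$$

These theories are not strongly equivalent, since only (2) derives *pending*. They are interchangeable if the context does not mention *pending* and this atom is deleted from the models. Existing reductions of MEL to logic programs depend on auxiliary atoms (Becker et al. 2026; Diéguez et al. 2026), and so do most handwritten encodings. A general method for verifying replacements must therefore handle them.

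In propositional ASP, strong equivalence with auxiliary atoms is decidable and has a semantic characterization (Eiter et al. 2005; Aguado et al. 2019). One would expect the same of MEL, since automata decide whether two finite theories agree in any given finite context. Our main result refutes this expectation. The table below summarizes what we prove.

| | Contexts over the visible atoms | Contexts with at least one further atom |
|---|---|---|
| Finite traces | 4EXPSPACE-complete | 4EXPSPACE-complete |
| Infinite traces | **undecidable** | 4EXPSPACE-complete |

Undecidability needs neither intervals nor disjunction in the compared programs. It therefore applies to Temporal Equilibrium Logic (TEL; Aguado et al. 2023) as well.

Its source is the first-order nature of metric formulas. To distinguish two programs, a context has to accept, for each choice of auxiliary atoms in one of them, some smaller trace that refutes minimality. A single infinite visible trace may allow infinitely many such choices. With a spare atom, the context can make the required selection by running an automaton. Without one, it must do so by first-order conditions. We construct programs for which this is possible exactly when a given machine halts.

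Section 2 recalls the logic. Section 3 defines strong equivalence with auxiliary atoms and settles the decidable cases. Section 4 presents the undecidability theorem. Sections 5 and 6 discuss related work and conclude. All proofs are in Appendix A.

## 2 Metric Logic of Here-and-There

We follow Becker et al. (2024). Alphabets are finite sets of atoms. *Metric formulas* are built from atoms, $\bot$, $\wedge$, $\vee$, $\to$, the future operators $\circ_I,\mathsf U_I,\mathsf R_I$, and the past operators $\bullet_I,\mathsf S_I,\mathsf T_I$. Here $I=[m..n)$ with $m\in\mathbb N$ and $n\in\mathbb N\cup\{\omega\}$, and numbers are written in binary.

We omit the subscript $[0..\omega)$ and call a formula *temporal* if it has no other subscript. We abbreviate $\varphi\to\bot$ by $\neg\varphi$ and $\neg\bot$ by $\top$, and put

$$\Diamond_I\varphi=\top\,\mathsf U_I\,\varphi,\qquad \Box_I\varphi=\bot\,\mathsf R_I\,\varphi,\qquad \blacksquare\varphi=\bot\,\mathsf T\,\varphi,\qquad \mathbf I=\neg{\bullet}\top .$$

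A *theory* is any set of formulas.

A *trace* of length $\lambda$, with $1\le\lambda\le\omega$, is a sequence $T=(T_i)_{i<\lambda}$ of sets of atoms. Inclusion $H\le T$, union, and restriction $T|_V$ are taken pointwise. We write $H<T$ if $H\le T$ and $H\ne T$. A *timing function* is a strictly increasing map $\tau:[0..\lambda)\to\mathbb N$ with $\tau(0)=0$. A *timed HT-trace* has the form $\mathbf M=(\langle H,T\rangle,\tau)$ with $H\le T$, and it is *total* if $H=T$.

**Definition 1 (Satisfaction).** The connectives $\bot,\wedge,\vee$ are interpreted classically. Moreover:

1. $\mathbf M,k\models p$ iff $p\in H_k$.
2. $\mathbf M,k\models\varphi\to\psi$ iff $\mathbf M',k\models\varphi$ implies $\mathbf M',k\models\psi$, both for $\mathbf M'=\mathbf M$ and for $\mathbf M'=(\langle T,T\rangle,\tau)$.
3. $\mathbf M,k\models\circ_I\varphi$ iff $k+1<\lambda$, $\tau(k+1)-\tau(k)\in I$, and $\mathbf M,k+1\models\varphi$.
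4. $\mathbf M,k\models\varphi\,\mathsf U_I\,\psi$ iff, for some position $j\ge k$ with $\tau(j)-\tau(k)\in I$, $\psi$ holds at $j$ and $\varphi$ holds throughout $[k..j)$.
5. $\mathbf M,k\models\varphi\,\mathsf R_I\,\psi$ iff, for every such $j$, $\psi$ holds at $j$ or $\varphi$ holds somewhere in $[k..j)$.

The past operators are the mirror images of the future ones. We write $\mathbf M\models\Gamma$ if all formulas of $\Gamma$ hold at position $0$.

On total traces this is classical metric temporal logic. In general, $\neg\varphi$ holds in $\mathbf M$ iff $\varphi$ fails in $(\langle T,T\rangle,\tau)$ (Becker et al. 2024, Proposition 4).

A pair $(T,\tau)$ is an *equilibrium model* of $\Gamma$ if $(\langle T,T\rangle,\tau)\models\Gamma$ and there is no $H<T$ with $(\langle H,T\rangle,\tau)\models\Gamma$. The set of these models is $\mathrm{MEL}(\Gamma)$. All notions below have two versions, one for finite and one for infinite traces.

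For $\kappa\ge1$, the *gap word* $g^\kappa$ of $\tau$ has the letters $g^\kappa_i=\min(\tau(i+1)-\tau(i),\kappa)$. At the last position of a finite trace we put $g^\kappa_i=1$. First-order logic on words uses the order on positions and one predicate per letter. The following is a variant of the translation of Becker et al.

**Proposition 1.** *Let $\kappa\ge1$ bound the finite interval endpoints of $\varphi$. One can compute a first-order sentence that holds in the word $(H_i,T_i,g^\kappa_i)_{i<\lambda}$ iff $(\langle H,T\rangle,\tau)\models\varphi$.*

We also need a way back from classical formulas. Take two copies $p^h,p^t$ of each atom $p$, standing for $p\in H_k$ and $p\in T_k$.

**Lemma 1.** *Let $\psi$ be a classical metric formula over the copies of an alphabet $W$. One can compute in polynomial time a formula $\lceil\psi\rceil$ over $W$ whose models are the timed HT-traces that are total or satisfy $\psi$. If $\psi$ is temporal, so is $\lceil\psi\rceil$.*

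## 3 Strong Equivalence with Auxiliary Atoms

Fix disjoint alphabets $V$ and $A$ of *visible* and *auxiliary* atoms. The theories $\Gamma,\Gamma_1,\Gamma_2$ are finite and built over $V\cup A$. Contexts are built over an alphabet $W\supseteq V$ disjoint from $A$.

**Definition 2.** We write $\Gamma_1\equiv_W\Gamma_2$ if

$$\mathrm{MEL}(\Gamma_1\cup\Delta)|_W=\mathrm{MEL}(\Gamma_2\cup\Delta)|_W$$

for every theory $\Delta$ over $W$. We write $\Gamma_1\equiv^{\mathrm{fin}}_W\Gamma_2$ if this holds for every finite $\Delta$ over $W$.

For $A=\emptyset$, the relation $\equiv_V$ is the strong equivalence of Becker et al. In general, it is the metric counterpart of projective strong equivalence (Aguado et al. 2019). The next definition records what a theory contributes to the minimality test once its auxiliary atoms are hidden.

**Definition 3 (Extensions and profiles).** Let $(T,\tau)$ be a timed trace over $V$. A trace $X$ over $A$ is an *extension* of $(T,\tau)$ for $\Gamma$ if $(\langle T\cup Y,T\cup X\rangle,\tau)\models\Gamma$ holds for $Y=X$ and for no $Y<X$. The *profile* of this extension is

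$$\{H<T\mid(\langle H\cup Y,T\cup X\rangle,\tau)\models\Gamma\text{ for some }Y\le X\}.$$

Two theories are *profile equivalent* if, at every $(T,\tau)$, each profile of either theory includes some profile of the other.

In our example, a total model of (1) has exactly one extension for (2), in which *pending* copies *alarm*. Its profile is the same as for (1). Other traces have no extension for either theory. Hence (1) and (2) are profile equivalent.

For a context $\Delta$ and a timed trace $(S,\tau)$ over $W$, put

$$C_\Delta(S,\tau)=\{S'|_V\mid S'<S\text{ and }(\langle S',S\rangle,\tau)\models\Delta\}.$$

**Lemma 2.** *Let $T=S|_V$. Then $(S,\tau)\in\mathrm{MEL}(\Gamma\cup\Delta)|_W$ iff $(\langle S,S\rangle,\tau)\models\Delta$, $T\notin C_\Delta(S,\tau)$, and some profile of $\Gamma$ at $(T,\tau)$ is disjoint from $C_\Delta(S,\tau)$.*

Thus a distinguishing context must avoid one profile of one theory and meet all profiles of the other. In three situations, such a context exists whenever a set with these properties exists.

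**Theorem 1 (Characterization).** *Profile equivalence implies $\equiv_W$. Conversely, $\equiv^{\mathrm{fin}}_W$ implies profile equivalence under each of the following assumptions:*

- *(a) traces are finite;*
- *(b) $W\neq V$;*
- *(c) every timed trace over $V$ has finitely many extensions for each of the two theories.*

Case (c) includes theories that define every auxiliary atom to be equivalent to a visible formula, as Tseitin-style translations do.

**Theorem 2 (Complexity).** *On finite as well as on infinite traces, profile equivalence is 4EXPSPACE-complete. For temporal theories it is 3EXPSPACE-complete.*

## 4 Undecidability on Infinite Traces

It remains to consider infinite traces with $W=V$. A *normal program* is a finite set of rules $\Box(b_1\wedge\dots\wedge b_n\to r)$, where $r$ is an atom or $\bot$. Each $b_i$ is one of $\mathbf I$, $p$, $\bullet p$, $\Diamond p$, $\Box p$ for an atom $p$, or the negation of one of these. Two-counter machines are deterministic and start with empty counters.

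**Theorem 3 (Main theorem).** *There is a set $V$ of ten atoms with the following property. From a two-counter machine $\mathcal M$, one can compute a normal program $P$ with visible atoms $V$, and an auxiliary atom $t_\star$, such that the following hold on infinite traces for $P'=P\cup\{\Box(t_\star\to\bot)\}$.*

1. *If $\mathcal M$ does not halt, then $P\equiv_V P'$.*
2. *If $\mathcal M$ halts, then a single temporal formula over $V$ distinguishes $P$ from $P'$.*

The first item covers all contexts over $V$, including infinite ones with unbounded time constants.

**Corollary 1.** *On infinite traces, $\equiv_V$ is $\Pi^0_1$-hard and $\equiv_V^{\mathrm{fin}}$ is $\Pi^0_1$-complete, already for normal programs. Neither relation has a sound and complete recursively enumerable proof system. The size of a smallest finite distinguishing context has no computable bound. The same statements hold in TEL.*

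In particular, no computable translation reduces either relation to equivalence in a recursively axiomatized logic.

**Corollary 2.** *On infinite traces, there are normal programs with $P\equiv_V P'$ but $P\not\equiv_{V\cup\{z\}}P'$, where $z$ occurs in neither program.*

The proof of Theorem 3 has two ingredients. The first turns halting into a first-order distinction between related words. Write $u\sim_k v$ if $u$ and $v$ satisfy the same first-order sentences of quantifier rank at most $k$. A relation on finite words is *rational* if a finite transducer recognizes it.

**Lemma 3.** *There is a six-letter alphabet $\Sigma$ such that one can compute from $\mathcal M$ a rational relation $R\subseteq\Sigma^*\times\Sigma^*$ with these properties.*

1. *If $\mathcal M$ does not halt, then for every $k$ some $(u,v)\in R$ satisfies $u\sim_k v$.*
2. *If $\mathcal M$ halts, then there is a first-order sentence $\chi$ that holds in exactly one of $u,v$ for every $(u,v)\in R$.*

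The second ingredient lets a program guess an infinite word and offer a profile that depends on it. Let $\Lambda$ be a finite alphabet and $V=\Lambda\cup\{e\}$. Let $F$ be the infinite trace with $F_i=V$ for all $i$. We identify $h\in\Lambda^\omega$ with the trace $(\{h_i\})_{i<\omega}$.

**Lemma 4.** *There is a set $J$ of traces, disjoint from $\Lambda^\omega$, for which the following holds. Let $\mathcal G$ be a Büchi automaton with nonempty language over an alphabet $\Omega$, and $\mathcal B$ a complete deterministic Büchi automaton over $\Omega\times\Lambda$. One can compute a normal program, with the transitions of $\mathcal G$ among its auxiliary atoms, such that:*

1. *An infinite $(T,\tau)$ has no extension unless $T=F$.*
2. *The extensions of $(F,\tau)$ correspond to the accepting runs of $\mathcal G$. At each position, the only transition in the extension is the one taken by the run.*
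3. *If the run reads $\alpha$, then the profile is*
$$N_\alpha=J\cup\{h\in\Lambda^\omega\mid\mathcal B\text{ rejects }(\alpha,h)\}.$$

Both $P$ and $P'$ guess an infinite sequence of lists, each with an odd number of pairs from $R$. The corresponding profile contains all ways of choosing one word from each pair. The program $P$ has one more profile, which contains the sequences with only finitely many odd lists. A distinguishing context must therefore choose the words so that it can recognize that the lists are odd. If $\mathcal M$ halts, it lets $\chi$ alternate along each list. Otherwise, the program can guess long lists of pairs for which the choice is invisible.

Undecidability does not come from a mere shortage of vocabulary. The proof of the first item of Theorem 3 still applies when contexts use further atoms $z$, provided they contain $\Box(z\vee\neg z)$ for each of them. What Theorem 1(b) exploits is a spare atom that takes part in minimization.

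## 5 Related Work

Without auxiliary atoms, strong equivalence was characterized for propositional programs by Lifschitz et al. (2001), for temporal theories by Cabalar and Diéguez (2014), and for metric theories by Becker et al. (2024). Becker et al. (2026) and Diéguez et al. (2026) study particular translations with auxiliary atoms. We know of no earlier treatment of the general decision problem for TEL or MEL.

The closest work is propositional. Eiter et al. (2005) combine restricted context alphabets with projection and prove the resulting problem $\Pi^P_4$-complete. Aguado et al. (2019) give a semantics for projective strong equivalence. Profiles, Lemma 2, and the four quantifier blocks behind Theorem 2 adapt their ideas. In that setting, contexts can describe any set of smaller interpretations, so the phenomenon of Section 4 does not arise.

Automata for temporal equilibrium models are due to Cabalar and Demri (2011), and Bozzelli and Pearce (2015) proved TEL satisfiability EXPSPACE-complete. Our lower bound in Theorem 2 uses the nested counters of Sistla et al. (1987). Forcing all visible atoms to be true is a form of saturation (Eiter and Gottlob 1995). Encoding an automaton run by one predicate goes back to Thomas (1982).

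Separation of regular languages by a first-order sentence is decidable (Henckell 1988; Place and Zeitoun 2016). Our contexts face a different task, since they need only accept some member of each profile. Colouring a reversible computation by parity, as in Lemma 3, follows the undecidability proof of Barceló et al. (2023) for regular colourings of automatic graphs. Neutralizing fixed predicates by blank letters and Ramsey's theorem is familiar from work on the Crane Beach conjecture (Barrington et al. 2005).

## 6 Conclusion

With auxiliary atoms, the behaviour of strong equivalence on infinite traces depends on the alphabet of the context. Over the visible atoms alone, it cannot be effectively axiomatized. One spare atom yields a finer relation, which is decidable and is unaffected by adding more atoms. This makes profile equivalence a suitable correctness criterion for translations of metric programs.

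Two questions remain open. For infinite contexts, we have shown $\Pi^0_1$-hardness of $\equiv_V$ but have no matching upper bound. We have also not determined how few visible atoms suffice for undecidability.

## References

- Aguado, F., Cabalar, P., Diéguez, M., Pérez, G., Schaub, T., Schuhmann, A., and Vidal, C. 2023. Linear-time temporal answer set programming. *Theory and Practice of Logic Programming* 23.
- Aguado, F., Cabalar, P., Fandinno, J., Pearce, D., Pérez, G., and Vidal, C. 2019. Forgetting auxiliary atoms in forks. *Artificial Intelligence* 275.
- Barceló, P., Figueira, D., and Morvan, R. 2023. Separating automatic relations. *MFCS*.
- Barrington, D., Immerman, N., Lautemann, C., Schweikardt, N., and Thérien, D. 2005. First-order expressibility of languages with neutral letters or: The Crane Beach conjecture. *Journal of Computer and System Sciences* 70.
- Becker, A., Cabalar, P., Diéguez, M., Hahn, S., Romero, J., and Schaub, T. 2026. Implementing metric temporal answer set programming. arXiv:2601.20735.
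- Becker, A., Cabalar, P., Diéguez, M., Schaub, T., and Schuhmann, A. 2024. Metric temporal equilibrium logic over timed traces. *Theory and Practice of Logic Programming* 24. arXiv:2304.14778.
- Bozzelli, L. and Pearce, D. 2015. On the complexity of temporal equilibrium logic. *LICS*.
- Büchi, J. R. 1962. On a decision method in restricted second order arithmetic. *Logic, Methodology and Philosophy of Science*.
- Cabalar, P. and Demri, S. 2011. Automata-based computation of temporal equilibrium models. *LOPSTR*.
- Cabalar, P. and Diéguez, M. 2014. Strong equivalence of non-monotonic temporal theories. *KR*.
- Diéguez, M., Hahn, S., Schaub, T., and Stéphan, I. 2026. Reducing arbitrary metric temporal formulas into logic programs under answer set semantics. arXiv:2605.30618.
- Eiter, T. and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: Propositional case. *Annals of Mathematics and Artificial Intelligence* 15.
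- Eiter, T., Tompits, H., and Woltran, S. 2005. On solution correspondences in answer-set programming. *IJCAI*.
- Henckell, K. 1988. Pointlike sets: The finest aperiodic cover of a finite semigroup. *Journal of Pure and Applied Algebra* 55.
- Kamp, H. 1968. *Tense Logic and the Theory of Linear Order*. PhD thesis, UCLA.
- Lifschitz, V., Pearce, D., and Valverde, A. 2001. Strongly equivalent logic programs. *ACM Transactions on Computational Logic* 2.
- Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.
- Place, T. and Zeitoun, M. 2016. Separating regular languages with first-order logic. *Logical Methods in Computer Science* 12.
- Sistla, A. P., Vardi, M., and Wolper, P. 1987. The complementation problem for Büchi automata with applications to temporal logic. *Theoretical Computer Science* 49.
- Thomas, W. 1982. Classifying regular events in symbolic logic. *Journal of Computer and System Sciences* 25.

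## Appendix A Proofs

We use the following classical results.

- The sets of infinite words definable in monadic second-order logic (MSO) are effectively those recognized by Büchi automata. Satisfiability is decidable, and every satisfiable formula has an ultimately periodic model (Büchi 1962).
- On finite or infinite words, every first-order sentence is equivalent to a classical temporal formula evaluated at position $0$ (Kamp 1968).
- A classical temporal formula with $s$ distinct subformulas has an automaton with $2^{O(s)}$ states. Complementing an automaton costs one exponential, and universality is decidable in polynomial space (for the Büchi case, see Sistla et al. 1987).
- Non-halting of two-counter machines is $\Pi^0_1$-complete (Minsky 1967).

We also use three standard consequences of Ehrenfeucht–Fraïssé games.

- **(E1)** The relation $\sim_k$ has finitely many classes and is compatible with finite and infinite concatenation.
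- **(E2)** $x^n\sim_k x^{n+1}$ for every finite word $x$ and every $n\ge2^k$.
- **(E3)** Suppose $x\sim_k y$. Replace each occurrence of a letter in $x$ and $y$ by a nonempty finite word whose $\sim_k$-class depends only on that letter. The results are again $\sim_k$-equivalent.

**Proof of Proposition 1.** Let $\varphi^t$ arise from $\varphi$ by replacing each $p$ by $p^t$. Define $\varphi^h$ by replacing each $p$ by $p^h$, with the special clause

$$(\beta\to\gamma)^h=(\beta^h\to\gamma^h)\wedge(\beta^t\to\gamma^t).$$

By induction, $\varphi$ holds at a position iff $\varphi^h$ holds there classically. The size of $\varphi^h$ is at most quadratic.

The classical satisfaction clauses are first-order, apart from tests $\tau(j)-\tau(i)<d$ with $i\le j$ and $d\le\kappa$. Since gaps are positive, such a test holds iff $j-i<\kappa$ and $g^\kappa_i+\dots+g^\kappa_{j-1}<d$. This condition is first-order too. ∎

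**Proof of Lemma 1.** Let $\varepsilon=\bigwedge_{p\in W}\blacksquare\Box(p\vee\neg p)$. At any position, $\varepsilon$ holds iff $H=T$.

Put $\psi$ in negation normal form, using the weak next operator $\circ_I\top\to\circ_I\varphi$ and its past counterpart. These two operators obey their classical satisfaction clauses also on HT-traces (Becker et al. 2024, Proposition 1). Obtain $\psi'$ by replacing the literals as follows:

$$p^h\mapsto p,\qquad\neg p^h\mapsto(p\to\varepsilon),\qquad p^t\mapsto\neg\neg p,\qquad\neg p^t\mapsto\neg p.$$

If $H\ne T$, then $p\to\varepsilon$ holds at $k$ iff $p\notin H_k$. The other three replacements are always correct. By induction, $\psi'$ agrees with $\psi$ on non-total traces. Take $\lceil\psi\rceil=\varepsilon\vee\psi'$. ∎

**Proof of Lemma 2.** Let $(S\cup X,\tau)$ give a total model of $\Gamma\cup\Delta$. A smaller here-trace has the form $S'\cup Y$ with $S'\le S$ and $Y\le X$. There are three kinds.

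- Those with $S'=S$ give no model iff $X$ is an extension of $(T,\tau)$.
- Those with $S'<S$ and $S'|_V=T$ give no model iff $T\notin C_\Delta(S,\tau)$, since $Y=X$ always satisfies $\Gamma$.
- Given that $X$ is an extension, those with $S'|_V<T$ give no model iff its profile is disjoint from $C_\Delta(S,\tau)$.

Quantifying over $X$ yields the claim. ∎

**Proof of Theorem 1.** The first statement follows from Lemma 2, because a subset of a profile disjoint from $C_\Delta(S,\tau)$ is disjoint from it as well.

For the converse, assume by symmetry that an extension $X$ of $(T,\tau)$ for $\Gamma_1$ has a profile $N$ that includes no profile of $\Gamma_2$ at $(T,\tau)$. Call $(T,\tau,X)$ a *counterexample*. A set of traces $H<T$ is *separating* if it avoids $N$ and meets every profile of $\Gamma_2$ at $(T,\tau)$. For instance,

$$C_0=\{H<T\mid H\notin N\}$$

is separating.

It suffices to find, for some counterexample, a trace $S$ over $W$ with $S|_V=T$ and a first-order sentence $\theta$ such that $\{S'|_V\mid S'<S,\ S'\models\theta\}$ is separating. Indeed, Kamp's theorem turns $\theta$ into a temporal formula over the atoms $p^h$. By Lemmas 1 and 2, the context $\{\lceil\theta\rceil\}$ then yields $(S,\tau)$ with $\Gamma_1$ but not with $\Gamma_2$.

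(a) Take $S=T$. The finite set $C_0$ of finite words is first-order definable.

From now on, traces are infinite. Let $\kappa\ge1$ bound the constants of both theories. By Proposition 1, extensions and profiles depend on $\tau$ only through $g^\kappa$, and they are MSO-definable.

(b) Being a counterexample is an MSO property of $(T,g^\kappa,X)$, so we may choose this triple ultimately periodic. Then $C_0$ is MSO-definable without parameters. Take a Büchi automaton for it with states $1,\dots,n$.

Pick $z\in W\setminus V$, and let $S$ be $T$ with $z$ added everywhere. The sentence $\theta$ requires the values of $z$ to form consecutive blocks of length $n+4$. The block

$$110\,0^{q-1}1\,0^{n-q}\,0$$

names the state $q$. The factor $11$ occurs exactly at the beginnings of blocks, so this format is first-order definable. Furthermore, $\theta$ requires that:

- the first block names an initial state;
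- the state of each block can lead to that of the next by reading the $V$-letters in the block;
- for infinitely many blocks, it can do so through an accepting state.

These conditions are first-order because blocks have fixed length. The restrictions to $V$ of the models of $\theta$ are exactly the members of $C_0$. Each member of $C_0$, together with any values of $z$, lies strictly below $S$. This gives the required set.

(c) Suppose the counterexample has $m$ extensions for $\Gamma_2$. Picking a trace outside $N$ from each of their profiles gives a separating set $\{H^1,\dots,H^m\}$. For this fixed $m$, the assertion that $X$ is an extension and $\{H^1,\dots,H^m\}$ is separating is an MSO property of $(T,g^\kappa,X,H^1,\dots,H^m)$. Choose an ultimately periodic solution.

A single ultimately periodic word is first-order definable, by fixing a prefix and stating the period. So we take $S=T$ and let $\theta$ define $\{H^1,\dots,H^m\}$. ∎

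**Proof of Theorem 2.**

*Upper bounds.* Let $\mathrm{Sat}_i(H,Y,X)$ state that $H\le T$, $Y\le X$, and $(\langle H\cup Y,T\cup X\rangle,\tau)\models\Gamma_i$. By the proof of Proposition 1, it is a classical metric formula of polynomial size. Put

$$\mathrm{Ext}_i(X)=\mathrm{Sat}_i(T,X,X)\wedge\forall Y\,(Y\ne X\to\neg\mathrm{Sat}_i(T,Y,X)).$$

Some profile of $\Gamma_1$ includes no profile of $\Gamma_2$ iff there are $T,\tau,X_1$ satisfying

$$\mathrm{Ext}_1(X_1)\wedge\forall X_2\Big(\mathrm{Ext}_2(X_2)\to\exists H,Y_2\big(H\ne T\wedge\mathrm{Sat}_2(H,Y_2,X_2)\wedge\forall Y_1\neg\mathrm{Sat}_1(H,Y_1,X_1)\big)\Big).$$

This condition has a prenex form $\forall\exists\forall\,\mu$, that is, $\neg\exists\neg\exists\neg\exists\,\neg\mu$.

We remove the intervals from $\mu$ by using the gap word $g^\kappa$, where $\kappa\geq 1$ bounds all constants. For nonempty $I\ne[0..\omega)$, put $I-d=\{n\in\mathbb N\mid n+d\in I\}$ and unfold $\varphi\,\mathsf U_I\,\psi$ into

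$$(0\in I\wedge\psi)\ \vee\ \Big(\varphi\wedge\bigvee_{d=1}^{\kappa}\big(g^\kappa{=}d\wedge\circ(\varphi\,\mathsf U_{I-d}\,\psi)\big)\Big).$$

This process ends at $\emptyset$ or $[0..\omega)$ and involves $O(\kappa)$ distinct intervals. Since is symmetric, release and trigger are classical duals, and next and previous need a single gap test. The resulting temporal formula has exponentially many distinct subformulas.

Hence $\neg\mu$ has an automaton of doubly exponential size. Projections and two complementations give an automaton of fourfold exponential size for $\exists\neg\exists\neg\exists\,\neg\mu$. It remains to test whether this automaton rejects some word, which takes space polynomial in its size. We do the same with $\Gamma_1$ and $\Gamma_2$ exchanged. For temporal theories no unfolding is needed, which saves one exponential.

*Lower bounds, first step.* Consider classical metric formulas with quantifiers over atoms, under the timing $\tau(i)=i$. A prenex formula is $\Sigma_j$ or $\Pi_j$ if it has $j$ quantifier blocks, beginning with $\exists$ or $\forall$, respectively. Put $\ell_0=2^n$ and $\ell_{j+1}=\ell_j2^{\ell_j}$. For $j\le3$ we construct two formulas of polynomial size.

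- The $\Sigma_j$ formula $\mathrm{Dist}_j(x,y)$ concerns atoms $x,y$ that hold at one position each. It says that $y$ lies $\ell_j$ positions after $x$.
- The $\Pi_j$ formula $\mathrm{Link}_j(\beta,\gamma)$ concerns quantifier-free $\beta,\gamma$. It says that if $\beta$ holds at $i$ and position $i+\ell_j$ exists, then $\gamma$ holds at $i+\ell_j$.

With $I=[\ell_0..\ell_0+1)$, take $\mathrm{Dist}_0=\Diamond(x\wedge\Diamond_Iy)$ and $\mathrm{Link}_0=\Box(\beta\to\Box_I\gamma)$. For $j\ge1$, the formula $\mathrm{Link}_j$ says that, for all single positions $x,y$ with $\mathrm{Dist}_j(x,y)$, $\beta$ at $x$ implies $\gamma$ at $y$.

The formula $\mathrm{Dist}_{j+1}(x,y)$ existentially quantifies atoms $s,b,y'$. The atom $s$ marks the beginnings of blocks, and $b$ supplies their bits. The requirements are:

1. $x$ precedes $y$, and $s$ holds at both. The atom $y'$ holds exactly at the first $s$-position after $x$, and $\mathrm{Dist}_j(x,y')$ holds.
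2. From $x$ on, the values of $s$ have period $\ell_j$.
3. The block starting at $x$ has only zeros. The block ending just before $y$ is the first block from $x$ on that has only ones.
4. For $i$ from $x$ on, the bit at $i+\ell_j$, if present, differs from the bit at $i$ iff all earlier bits in the block of $i$ are ones.

Items 2 and 4 use two instances of $\mathrm{Link}_j$ each. Everything else, except $\mathrm{Dist}_j$, is temporal. So the formula is $\Sigma_{j+1}$. It is correct because the blocks between $x$ and $y$ count from $0$ to $2^{\ell_j}-1$.

Fix a deterministic Turing machine for a 4EXPSPACE-complete language. Given an input, choose $n$ polynomial in its length so that a configuration and a leading separator fit into $\ell_3$ symbols. List the configurations in blocks of that length, repeating the last one forever. The symbol at $i+\ell_3$ is determined by the symbol at $i$ and its neighbours.

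Now assert that there are atoms spelling a word that begins with the initial configuration, obeys this local rule, and contains an accepting state. This takes one instance of $\mathrm{Dist}_3$ for the length of the first block, and a constant number of instances of $\mathrm{Link}_3$. We obtain a sentence

$$\Phi=\exists Q_1\forall Q_2\exists Q_3\forall Q_4\,\varphi,$$

where the $Q_i$ are disjoint sets of atoms. The input is accepted iff $\Phi$ holds for length $\omega$, and also iff $\Phi$ holds for some finite length.

*Lower bounds, second step.* Put $V=Q_1\cup Q_2\cup Q_3\cup\{e\}$ and $A=Q_4\cup\{\hat p\mid p\in Q_2\}\cup\{m\}$. Let $\beta$ say that all gaps are $1$ and that the atoms of $Q_2\cup Q_3\cup Q_4\cup\{e\}$ always hold. Obtain $\tilde\varphi$ from $\varphi$ by giving the superscript $t$ to the atoms of $Q_1$ and $h$ to all others. Define

$$\psi=\neg e^h\wedge\Big((m^t\wedge\neg\tilde\varphi)\vee\big(\neg m^t\wedge\Box\textstyle\bigwedge_{p\in Q_2}(p^h\leftrightarrow\hat p^{\,t})\big)\Big),$$

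$$\Gamma_1=\{\neg\neg\beta,\lceil\psi\rceil\},\qquad\Gamma_2=\Gamma_1\cup\{\neg m\}.$$

Every non-total model lacks the visible atom $e$ at position $0$ of its here-trace. Hence every total model gives an extension. Let $(T,\tau)$ be compatible with $\beta$; otherwise it has no extensions. The profiles of $\Gamma_2$ are the sets

$$N_x=\{H\le T\mid e\notin H_0,\ H|_{Q_2}=x\},$$

one for each trace $x$ over $Q_2$. The profiles of $\Gamma_1$ are these and

$$N=\{H\le T\mid e\notin H_0,\ \exists Q_4\,\neg\varphi(T|_{Q_1},H|_{Q_2},H|_{Q_3},Q_4)\}.$$

The theories are profile equivalent iff, for every such $T$, some $N_x$ is included in $N$. This says that $\forall Q_1\exists Q_2\forall Q_3\exists Q_4\neg\varphi$ holds for all lengths under consideration, that is, the input is rejected. Since 4EXPSPACE is closed under complement, hardness follows.

For temporal theories, take $\ell_0=n$, use $n$ nested next or weak next operators at level $0$, and drop the condition on gaps. Then $\ell_3$ is triply exponential, which gives 3EXPSPACE-hardness. ∎

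**Proof of Lemma 3.** Let $\Sigma=\{\mathtt0,\mathtt1,\mathtt a,\mathtt b,\mathtt c,\#\}$. Each transition of $\mathcal M$ has a source state, a target state, and an action on one counter: increment, decrement of a positive value, or successful zero test. Code the $i$-th transition by $\mathtt0^i\mathtt1$.

A *configuration* is a word

$$\eta\,\mathtt a^m\,\mathtt b^n\,\mathtt c^r\,\#,$$

where $\eta$ is a sequence of transition codes. Its counters are $m,n$ and its *clock* is $r$. Its state is the target of the last transition in $\eta$, or the initial state if $\eta$ is empty.

Write $\gamma\vdash\gamma'$ if $\gamma'$ results from $\gamma$ by executing the enabled transition, appending its code to $\eta$, and adding $2$ to the clock. This is a partial function. It is injective, because $\gamma'$ records the transition and every action is injective.

Define $\gamma\Rightarrow\gamma'$ to mean $\gamma\vdash\gamma'$ if the clock of $\gamma$ is even, and $\gamma'\vdash\gamma$ if it is odd. Steps preserve the parity of the clock, so $\Rightarrow$ is again an injective partial function. It is rational: a transducer copies the word with boundedly many insertions or deletions, while checking the state, the action, and the parity.

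Let $x_0=\#$, and let $x_0\vdash x_1\vdash\cdots$ be the run of $\mathcal M$. Let $y_i$ be $x_i$ with one more $\mathtt c$. Then $x_i\Rightarrow x_{i+1}$ and $y_{i+1}\Rightarrow y_i$. Define the rational relation

$$R=\{(\gamma_1\cdots\gamma_m\,y_0,\ \ x_0\,\gamma_1'\cdots\gamma_m')\mid m\ge0,\ \gamma_j\Rightarrow\gamma_j'\text{ for all }j\}.$$

(1) If the run is infinite, then for every $i\ge1$ the relation $R$ contains the pair

$$u=x_0\cdots x_{i-1}\ y_i\ y_{i-1}\cdots y_0,\qquad v=x_0\cdots x_{i-1}\ x_i\ y_{i-1}\cdots y_0.$$

These words differ only in one factor, $\mathtt c^{2i+1}$ versus $\mathtt c^{2i}$. For $2i\ge2^k$, (E1) and (E2) give $u\sim_kv$.

(2) Suppose the run ends in $x_s$. For a word $w$, let $\pi(w)$ be the largest $p\le s+1$ such that $x_0\cdots x_{p-1}$ is a prefix of $w$.

Take $(u,v)\in R$, written as in the definition of $R$, and put $p=\pi(u)$. As $y_0$ differs from every $x_i$, we have $p\le m$ and $\gamma_j=x_{j-1}$ for $1\le j\le p$. Each $\gamma_j$ has a successor. Hence $p\le s$, and $v$ begins with $x_0\cdots x_p$.

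If $v$ continued with $x_{p+1}$, then $\gamma'_{p+1}=x_{p+1}$. Injectivity would give $\gamma_{p+1}=x_p$, contradicting the choice of $p$. Thus $\pi(v)=\pi(u)+1$. Let $\chi$ say that $\pi$ is even. This depends only on a prefix of bounded length, so it is first-order. ∎

**Proof of Lemma 4.** The auxiliary atoms are the transitions $t$ of $\mathcal G$, an atom $s_q$ for each state $q$ of $\mathcal B$, and an atom $o$. Write $\mathrm{lab}(t)$ for the letter read by $t$. Let $q_0$ and $\delta$ be the initial state and the transition function of $\mathcal B$. The program consists of the following rules, each under $\Box$. Here $\sigma,\sigma'$ range over $\Lambda$.

$$\begin{array}{lll}
\text{(i)}&\neg p\to\bot&p\in V\\[2pt]
\text{(ii)}&\bigwedge_{t'\ne t}\neg t'\to t&\text{every }t\\[2pt]
\text{(iii)}&\mathbf I\wedge t\to\bot&\text{the source of }t\text{ is not initial}\\
&\bullet t\wedge t'\to\bot&\text{the target of }t\text{ is not the source of }t'\\
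&\bigwedge_{t\text{ with accepting source}}\neg\Diamond t\to\bot\\[2pt]
\text{(iv)}&\mathbf I\wedge t\wedge\sigma\to s_{\delta(q_0,(\mathrm{lab}(t),\sigma))}\\
&\bullet s_q\wedge t\wedge\sigma\to s_{\delta(q,(\mathrm{lab}(t),\sigma))}\\
&\Diamond s_q\to o&q\text{ accepting}\\[2pt]
\text{(v)}&\Box o\to e,\quad\Diamond e\to e,\quad\bullet e\to e\\
&\sigma\wedge\sigma'\to e&\sigma\ne\sigma'
\end{array}$$

Rules (i) force $T=F$. By (ii), a total model has at least one transition at each position. Suppose it has two at some position. Then no rule (ii) fires there, and deleting them from the here-trace leaves a model, because transitions occur in no other head.

An extension therefore has exactly one transition per position, and (ii) keeps this transition in the here-trace of every model. Rules (iii) say that these transitions form an accepting run. Let $\alpha$ be the word it reads.

The bodies of (iv) and (v) are monotone. For $H\le F$, let $Y_H$ consist of the run and the least set of atoms $s_q,o$ closed under (iv) given $H$. Then $Y_H\le Y_F$, and $Y_F$ is the unique extension belonging to the run. A trace $H<F$ is in its profile iff $H\cup Y_H$ satisfies (v).

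By (v), $e$ must hold everywhere or nowhere in $H$. If it holds everywhere, (v) is satisfied. If it holds nowhere, (v) is satisfied iff each position has at most one letter and accepting states are derived at only finitely many positions.

Consider such an $H$ without $e$ and with at most one letter per position. If some position is empty, no state is derived from there on, so (v) holds. Otherwise $H\in\Lambda^\omega$, and the derived states form the run of $\mathcal B$ on $(\alpha,H)$. In this case (v) holds iff $\mathcal B$ rejects.

So we let $J$ consist of two kinds of traces: the $H<F$ with $e$ everywhere, and those without $e$ that have at most one letter per position and some empty position. ∎

**Proof of Theorem 3.**

*Construction.* Take $R$ from Lemma 3. Let $\Lambda=\Sigma\cup\{\dagger,\ddagger,\sqcup\}$, where $\sqcup$ is called the *blank*. Then $V=\Lambda\cup\{e\}$ has ten atoms. A *segment* of $h\in\Lambda^\omega$ is the factor between two consecutive occurrences of $\ddagger$. It is *odd* if it contains an odd number of letters $\dagger$.

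A word over $\Lambda^2$ has two *tracks*. From a transducer for $R$ we obtain a regular language $K$ over $(\Sigma\cup\{\sqcup\})^2$ such that erasing the blanks from the tracks of its words gives exactly the pairs of $R$. By adding loops, we make $K$ closed under insertion of $(\sqcup,\sqcup)$.

Write $\bar\sigma$ for $(\sigma,\sigma)$, extend this notation to words, and let $D=\{\bar\sigma\mid\sigma\in\Lambda\}$. Put

$$L=D^*\Big(K\bar\dagger\,(K\bar\dagger K\bar\dagger)^*\ \bar\sqcup^*\,\bar\ddagger\Big)^\omega .$$

Cut $\alpha\in L$ after each $\bar\dagger$. A *reading* of $\alpha$ is a word $h\in\Lambda^\omega$ that coincides on each piece with one of the two tracks.

Let $\Omega=\Lambda^2\cup\{\star\}$. Let $\mathcal G$ recognize $L\cup\{\star^\omega\}$, reading $\star$ only on one loop $t_\star$ at a separate state. The automaton $\mathcal B$ branches on the first letter of $\alpha$.

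- If that letter is $\star$, it accepts iff $h$ has infinitely many odd segments.
- Otherwise, it accepts iff $h$ disagrees with both tracks within some piece.

Both are deterministic Büchi conditions. Let $P$ be the program of Lemma 4. Its profiles at $(F,\tau)$ are

$$N_\alpha=J\cup\{\text{readings of }\alpha\}\qquad(\alpha\in L),$$

$$N_\star=J\cup\{h\in\Lambda^\omega\mid h\text{ has finitely many odd segments}\}.$$

The program $P'$ has just the profiles $N_\alpha$. Neither program has a profile at any other visible trace.

*The machine halts.* Take $\chi$ from Lemma 3. Call a segment *alternating* if, after erasing blanks, it has the form $z_1\dagger\cdots z_n\dagger$ with $n\ge1$ and $z_j\in\Sigma^*$, where

- $z_1$ and $z_n$ satisfy $\chi$, and
- exactly one of $z_j,z_{j+1}$ satisfies $\chi$, for each $j<n$.

Alternating segments are odd. Let $C$ be the set of all $h\in\Lambda^\omega$ with infinitely many alternating segments. It is first-order definable, by relativizing $\chi$ to the non-blank positions between neighbouring separators. Kamp's theorem and Lemma 1 give a context $\Delta$, consisting of one temporal formula, that holds in all total traces and has $C_\Delta(F,\tau)=C$.

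The set $C$ is disjoint from $N_\star$. It meets every $N_\alpha$. Indeed, exactly one track of each word of $K$ satisfies $\chi$ after erasing blanks. In each odd list of such words in $\alpha$, choose that track at the odd-numbered places and the other track at the even-numbered ones. The resulting reading lies in $C$.

By Lemma 2, $(F,\tau)$ belongs to $\mathrm{MEL}(P\cup\Delta)|_V$ but not to $\mathrm{MEL}(P'\cup\Delta)|_V$.

*The machine does not halt.* Fix an arbitrary theory $\Delta$ over $V$ and a timing function $\tau$. Suppose that $C=C_\Delta(F,\tau)$ is disjoint from $N_\star$. By Lemma 2, it suffices to show that $C$ is disjoint from some $N_\alpha$. As $J\subseteq N_\star$, we need only find $\alpha\in L$ with no reading in $C$.

We first choose positions at which $\tau$ gives no information. Let $\otimes$ pair words of equal length letter by letter. For $k\ge1$, colour each pair $i<j$ by the tuple of $\sim_k$-classes of the words

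$$(\sigma\,\sqcup^{\,j-i-1})\otimes(g^k_i\cdots g^k_{j-1}),\qquad\sigma\in\Lambda.$$

Ramsey's theorem gives infinite sets $Z_1\supseteq Z_2\supseteq\cdots$ such that $Z_k$ is homogeneous for the $k$-th colouring. Choose $n_1<n_2<\cdots$ with $n_j\in Z_j$. To *spread* an infinite word means to put its $j$-th letter at position $n_j$ and to fill the other positions with $\sqcup$, or with $\bar\sqcup$ for words over $\Lambda^2$.

For each $l\ge1$, take $(u_l,v_l)\in R$ with $u_l\sim_lv_l$, and a word $w_l\in K$ representing this pair. Put

$$f_l=(u_l\dagger)^{2^l}\ddagger,$$

and let $h^*$ be the result of spreading $f_1f_2\cdots$. It has no odd segment, so $h^*\in N_\star$ and hence $h^*\notin C$. Therefore some single formula $\varphi\in\Delta$ fails in $(\langle h^*,F\rangle,\tau)$.

Apply Proposition 1 to $\varphi$, and let $k$ bound both $\kappa$ and the quantifier rank of the resulting sentence. The trace $F$ is constant, and $g^k$ determines $g^\kappa$ letter by letter. So $\varphi$ fails in $(\langle h,F\rangle,\tau)$ for every $h\in\Lambda^\omega$ with

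$$h\otimes g^k\ \sim_k\ h^*\otimes g^k. \tag{3}$$

Let $\alpha$ be the result of spreading

$$\bar f_1\cdots\bar f_k\ \prod_{l>k}\big((w_l\bar\dagger)^{2^l+1}\,\bar\ddagger\big).$$

Then $\alpha\in L$. We show that every reading $h$ of $\alpha$ satisfies (3).

The words $h$ and $h^*$ agree up to and including the position $n_j$ of the last letter of $f_k$, and $j\ge k$. Erase the blanks from their suffixes starting at $n_j$. The results are

$$\ddagger\prod_{l>k}\big(z_{l,1}\dagger\cdots z_{l,2^l+1}\dagger\,\ddagger\big)\qquad\text{and}\qquad\ddagger\prod_{l>k}\big((u_l\dagger)^{2^l}\ddagger\big),$$

where each $z_{l,i}$ is $u_l$ or $v_l$. They are $\sim_k$-equivalent by (E1) and (E2).

The corresponding suffixes of $h\otimes g^k$ and $h^*\otimes g^k$ arise from these two words by replacing each letter by a factor that extends up to the next non-blank position. All non-blank positions concerned lie in $Z_k$. By homogeneity, the $\sim_k$-class of each factor depends only on the letter it replaces. So the suffixes are $\sim_k$-equivalent by (E3). Adding the common prefix gives (3).

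Thus $\varphi$ fails on every reading of $\alpha$, and $N_\alpha$ is disjoint from $C$. This proves $P\equiv_VP'$.

Finally, suppose that $\Delta$ is built over $W\supseteq V$ and contains $\Box(z\vee\neg z)$ for all $z\in W\setminus V$. For a given trace $S$ over $W$, these atoms have the same values in the here-traces of all models. We add these values to each $g^k$ as a further fixed track, and the same argument applies. ∎

**Proof of Corollary 1.** Theorem 3 reduces non-halting to both relations, so both are $\Pi^0_1$-hard and neither is recursively enumerable.

For a given finite $\Delta$, Proposition 1 turns the equality in Definition 2 into an MSO sentence, whose truth is decidable. Hence $\equiv_V^{\mathrm{fin}}$ is in $\Pi^0_1$. A computable bound on distinguishing contexts would leave finitely many contexts to test, which would make $\equiv_V^{\mathrm{fin}}$ decidable.

The programs and the distinguishing context of Theorem 3 are temporal, and the satisfaction of temporal formulas does not depend on $\tau$. The statements therefore carry over to TEL. ∎

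**Proof of Corollary 2.** Apply Theorem 3 to a machine that does not halt, so that $P\equiv_VP'$. Every $\alpha\in L$ has a reading, and every reading has infinitely many odd segments. Thus $N_\star$ includes no $N_\alpha$, and the programs are not profile equivalent. By Theorem 1(b), a finite context over $V\cup\{z\}$ distinguishes them. ∎
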